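# The inner dimension of structured nonnegative factorizations of distance matrices, with applications to clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the inner dimension must be if the distance matrix $P$ of $p$ points is to satisfy $P\le VAV^\top\le KP$ elementwise, with $V$ and $A$ nonnegative. For $\ell_q$ distances, an inner dimension polynomial in $\log p$ suffices for all data sets, at some fixed $K$, if and only if $q\le2$. For $1\le q\le 2$ we obtain $K=1+\varepsilon$ with inner dimension $O(\varepsilon^{-5}\log^3p)$, whatever the dimension and the spread of the data. For $q>2$ and any fixed $K$, some data sets need inner dimension $\exp((\log p)^{1-2/q-o(1)})$. For the maximum norm, nonnegativity alone can raise the inner dimension from $p^{o(1)}$ to a power of $p$. For arbitrary metrics and fixed $K$ with $2k-1<K<2k+1$, where $k$ is a positive integer, the worst-case inner dimension is $p^{1/k}$ up to a factor $O(\log p)$. The results are applied to soft clustering.

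*Keywords:* Nonnegative matrix factorization; Structured positive rank; Distance matrix; Distortion; Clustering

## 1. Introduction

A structured nonnegative factorization writes a square matrix as $VAV^\top$ with $V$ and $A$ nonnegative. Vanluyten, Willems and De Moor [19] introduced an iterative method for computing approximate factorizations of this form and applied it to distance matrices. The rows of $V$ then describe the membership of points in clusters, and $A$ contains distances between clusters. They select the number of clusters from a plot of the error. This leaves open whether a distance matrix can be represented by few clusters at all, and how the answer depends on the distance.

Exact factorizations can be large even for points on a line. The matrix $[(s_x-s_y)^2]$ has positive rank $O(\log p)$ for $p$ equally spaced points [7], but at least $2\sqrt p-2$ for generic points [16]. Structured factorizations of such matrices are studied in [6,10]. Low-rank approximation of distance matrices in the Frobenius norm is treated in [2,8], without sign constraints. That norm gives no relative control of the small distances, on which a clustering depends.

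We require every distance to be reproduced within a factor $K$, and we prove three results.

- For Euclidean distances, their squares, and $\ell_q$ distances with $1\le q\le2$, inner dimension $O(\varepsilon^{-5}\log^3p)$ suffices for $K=1+\varepsilon$.
- For $\ell_q$ distances with $q>2$, no power of $\log p$ suffices in the worst case, however large the constant $K$ is.
- For arbitrary metrics and fixed $K\in(2k-1,2k+1)$, the worst-case inner dimension lies between constant multiples of $p^{1/k}$ and $p^{1/k}\log p$.

The last two results have analogues in other models. Bar-Yossef, Jayram, Kumar and Sivakumar [3] proved a communication lower bound of order $n^{1-2/q}$ for estimating $\ell_q$ distances in $\mathbb R^n$. A protocol gives a nonnegative factorization, but a factorization need not come from a protocol, so their bound does not apply here. The trade-off between $2k-1$ and $p^{1/k}$ occurs in Matoušek's embeddings into $\ell_\infty$ [13] and in the distance oracles of Thorup and Zwick [18]. These recover a distance by a maximum or a search, whereas we need a nonnegative bilinear form. For general $k$, the matching lower bounds in [13,18] depend on Erdős's girth conjecture. Ours is unconditional.

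Section 2 states the problem. Sections 3 and 4 treat $q\le2$ and $q>2$, and Section 5 treats arbitrary metrics. Section 6 gives the consequences for clustering.

Inequalities between matrices are elementwise. The elements of a matrix $X$ are written $X(x,y)$. The vector of ones is $e$, the unit vectors are $e_i$, and $\mathbf 1[\cdot]$ is the indicator of a condition. Logarithms are natural unless a base is shown. The letters $c$ and $C$ stand for positive absolute constants. We assume $p\ge2$ and put $1/\infty=0$.

## 2. Structured factorization with bounded distortion

Following [19], the p-rank of a nonnegative matrix is the least inner dimension of a factorization $UW^\top$ with $U,W\ge0$. The sp-rank is the least inner dimension of a factorization $VAV^\top$ with $V,A\ge0$. The p-rank is subadditive, and it is submultiplicative under elementwise products.

We say that $Q$ approximates $P$ with *distortion* $K$ if, after multiplication of $Q$ by a positive scalar, $P\le Q\le KP$.

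**Problem 1.** Given a symmetric $P\in\mathbb R_+^{p\times p}$ and $K\ge1$, find the least $a$ for which there exist $V\in\mathbb R_+^{p\times a}$ and $A\in\mathbb R_+^{a\times a}$ with $P\le VAV^\top\le KP$.

We denote this number by $\text{sp-rank}_K(P)$. Likewise, $\text{p-rank}_K(P)$ and $\text{rank}_K(P)$ are the least p-rank and the least rank of an approximation with distortion $K$. The next lemma uses the symmetrization of [10, Proposition 2.3].

**Lemma 1.** *For symmetric $P\ge 0$,*
$$\text{rank}_K(P)\le\text{p-rank}_K(P)\le\text{sp-rank}_K(P)\le2\,\text{p-rank}_K(P).$$
*With inner dimension $2\,\text{p-rank}_K(P)+1$ one can also have $A=A^\top$ and $Ve=e$.*

**Proof.** The first two inequalities are immediate. If $P\le UW^\top\le KP$, take $\lambda>0$ and
$$V=\lambda\,[\,U\ \ W\,],\qquad A=\frac1{2\lambda^2}\begin{bmatrix}0&I\\ I&0\end{bmatrix}.$$
Then $VAV^\top=(UW^\top+WU^\top)/2$ lies between $P$ and $KP$. For small $\lambda$ we have $Ve\le e$. Append the column $e-Ve$ to $V$, and a zero row and column to $A$. □

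## 3. Euclidean distance matrices

We call $P$ a *squared Euclidean distance matrix* if $P(x,y)=\|\phi_x-\phi_y\|_2^2$ for some vectors $\phi_1,\dots,\phi_p$. By a theorem of Schoenberg [15], every matrix of $\ell_q$ distances with $1\le q\le2$ is of this form. This includes the unsquared Euclidean distances used in [19].

We need two known building blocks.

(a) For $s,s'$ ranging over $2^h$ equally spaced points, $[(s-s')^2]$ has p-rank at most $2h$; see [7]. Indeed, place the origin at the midpoint and use
$$(s-s')^2=(|s|-|s'|)^2+4s_+s'_-+4s_-s'_+,\qquad s_\pm=\max(\pm s,0).$$
The absolute values form $2^{h-1}$ equally spaced points, so induction applies.

(b) For any labels $j(1),\dots,j(p)$ and any integer $m\ge2$, the matrix $\mathbf 1[j(x)\ne j(y)]$ has an approximation with distortion $1+O(1/m)$ and p-rank $O(m^2\log p)$. Indeed, give each distinct label a random binary word of length $N=O(m^2\log p)$. By Hoeffding's inequality, with positive probability all Hamming distances between distinct labels lie within $(1\pm1/m)N/2$. The Hamming distance matrix has p-rank at most $2N$.

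Rounding the data and applying (a) gives a bound that depends on the spread, that is, the ratio of the largest to the smallest positive distance. The following lemma removes this dependence. Its second step adapts the heavy path decomposition of [17].

**Lemma 2.** *Let $s_1\le\dots\le s_p$ be real and let $m\ge2$ be an integer. Then $[(s_x-s_y)^2]$ has an approximation with distortion $1+O(1/m)$ and p-rank $O(m^3\log^2p)$.*

**Proof.** *Step 1: separating the scales.* Put $\beta=(pm)^2$. A *gap* is a positive difference $g=s_{x+1}-s_x$, and its class is $\lfloor\log_\beta g\rfloor$ modulo $m$. Shrinking all gaps of class $i$ to zero gives new distances $d_i(x,y)\le|s_x-s_y|$, whose mean over $i$ is $(1-1/m)|s_x-s_y|$. By convexity,
$$(1-1/m)^2(s_x-s_y)^2\le\frac1m\sum_i d_i(x,y)^2\le(s_x-s_y)^2.$$
It therefore suffices to approximate each matrix $[d_i(x,y)^2]$ with p-rank $O(m^2\log^2p)$.

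Fix $i$. After scaling by a power of $\beta$, each remaining gap lies in $[\beta^{mj},\beta^{mj+m-1})$ for an integer $j$, called its *level*. Round it up to a multiple of $\sigma_j=\beta^{mj}/m$. This changes distances by a factor at most $1+1/m$. Let $d$ be the resulting distance. A gap of level at most $j$ now has length at most $m\sigma_{j+1}/\beta$. Hence, with $\theta=1/(pm)$,
$$\text{the gaps of level at most } j\text{ have total length at most }\theta\sigma_{j+1}.\tag{1}$$

*Step 2: a sparse expansion of each point.* A *$j$-block* is a maximal run of consecutive points containing no gap of level above $j$. Its gaps of level $j$ divide it into $(j-1)$-blocks. Choose one of these with the most points and call it central.

Let $n_j(x)\sigma_j$ be the total length of the gaps of level $j$ between $x$ and the central part of its $j$-block, with a minus sign if $x$ lies to the left. Then $n_j(x)$ is an integer, and $|n_j(x)|\le\theta\beta^m$ by (1).

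If $n_j(x)\ne0$, the $j$-block of $x$ has at least twice as many points as its $(j-1)$-block. So at most $L=\lfloor\log_2p\rfloor$ of the numbers $n_j(x)$ are nonzero. List the corresponding pairs $(j,n_j(x))$ by decreasing $j$. Extend the list to length $L$ with pairs $(-\infty,0)$, where $\sigma_{-\infty}=0$ and $-\infty$ counts as even.

*Step 3: comparing the lists.* If the $\ell$th pairs of $x$ and $y$ are $(j,n)$ and $(j',n')$, put
$$Z_\ell(x,y)=\mathbf 1[j\ne j']\,(\sigma_j^2n^2+\sigma_{j'}^2n'^2)+\mathbf 1[j\equiv j'\ (\mathrm{mod}\ 2)]\,\sigma_j\sigma_{j'}(n-n')^2.\tag{2}$$
If no gap separates $x$ and $y$, their lists agree and all $Z_\ell(x,y)$ vanish.

Otherwise, let $J$ be the highest level of a gap between them. Then $n_j(x)=n_j(y)$ for $j>J$. The gaps of level $J$ between them have total length $\Delta=|n_J(x)-n_J(y)|\sigma_J\ge\sigma_J$. By (1),
$$\Delta\le d(x,y)\le(1+\theta)\Delta.$$
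The bound $|n|,|n'|\le\theta\beta^m$ also gives
$$\sigma_j^2n^2\le\theta^2\Delta^2\ \text{ if } j<J,\qquad \sigma_j\sigma_{j'}(n-n')^2\le4\theta^2\Delta^2\ \text{ if } j+j'\le2J-2.$$

Let $\ell^*$ be the first position after the common pairs of level above $J$.

- For $\ell<\ell^*$ we have $Z_\ell(x,y)=0$.
- For $\ell>\ell^*$ both levels are below $J$, so $Z_\ell(x,y)\le6\theta^2\Delta^2$.
- For $\ell=\ell^*$ at least one level equals $J$. If both do, then $Z_\ell(x,y)=\Delta^2$. Otherwise, say $j=J>j'$. Then $n_J(y)=0$, so $\sigma_j^2n^2=\Delta^2$. The second term of (2) vanishes unless $j'\le J-2$. Hence $\Delta^2\le Z_\ell(x,y)\le(1+5\theta^2)\Delta^2$.

It follows that $\Delta^2\le\sum_\ell Z_\ell(x,y)\le(1+6L\theta^2)\Delta^2$. Thus $\sum_\ell Z_\ell$ approximates $[d(x,y)^2]$ with distortion $1+O(1/m)$.

By (b), the first term of (2) can be approximated with distortion $1+O(1/m)$ and p-rank $O(m^2\log p)$. By (a), the second term has p-rank $O(m\log\beta)=O(m^2\log p)$. Summing over $\ell$ completes the proof. □

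**Theorem 1.** *Let $P$ be a $p\times p$ squared Euclidean distance matrix, for instance a matrix of $\ell_q$ distances with $1\le q\le2$. For $0<\varepsilon\le1$,*
$$\text{sp-rank}_{1+\varepsilon}(P)\le C\varepsilon^{-5}\log^3p.$$

**Proof.** By the Johnson–Lindenstrauss lemma [9], $P$ is approximated with distortion $1+1/m$ by the squared distances of $p$ vectors with $O(m^2\log p)$ coordinates. Apply Lemma 2 to each coordinate, with $m$ a sufficiently large integer of order $1/\varepsilon$. Add the results and use Lemma 1. □

## 4. Minkowski distances with $q>2$

We now show that the range of $q$ in Theorem 1 cannot be enlarged. The entropy estimate and the exchange identity (4) below are familiar from communication complexity [3]. Entropy was used to bound positive rank in [5]. We combine these tools with a parallelogram inequality, which forces a factorization of small inner dimension to grow faster than the norm.

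**Lemma 3.** *Let $\omega=(\omega_1,\dots,\omega_n)$ be uniform on $\Omega^n$, where $|\Omega|=4$. Let $g_1,\dots,g_a$ be nonnegative functions of $\omega$ with $\sum_jg_j\le M$. Then*
$$\sum_{j=1}^a\sum_{i=1}^n\sum_{b\in\Omega}\Big(\sqrt{\mathbb E[g_j\mid\omega_i=b]}-\sqrt{\mathbb Eg_j}\Big)^2\le4M\log(a+1).$$

**Proof.** Put $\mu_j=\mathbb Eg_j$ and discard the indices with $\mu_j=0$. The distribution with density $g_j/\mu_j$ has Kullback–Leibler divergence at most $\log(M/\mu_j)$ from the uniform distribution. By subadditivity of entropy, the divergences of its $n$ marginals sum to at most the same number.

The divergence between probability vectors $\pi$ and $\pi'$ is at least $\sum_b(\sqrt{\pi_b}-\sqrt{\pi'_b})^2$. So the terms with index $j$ sum to at most $4\mu_j\log(M/\mu_j)$. The numbers $\mu_j/M$ extend to a probability vector of length $a+1$, whose entropy is at most $\log(a+1)$. □

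**Theorem 2.** *Let $2<q\le\infty$, $K\ge1$, $n\ge1$ and $h=\lceil6Kn^{1/q}\rceil$. There are $(4h)^n$ points in $\{0,\dots,h\}^{2n}$ whose matrix $P$ of $\ell_q$ distances satisfies*
$$\log\big(1+\text{p-rank}_K(P)\big)\ge cK^{-6}n^{1-2/q}.$$

**Proof.** Number the integer points on the boundary of $[0,h]^2$ cyclically by $\mathbb Z_{4h}$. Our point set is the $n$-fold product of this cycle, identified with the group $\mathbb Z_{4h}^n$. Write $d$ for the $\ell_q$ distance and put $\nu=n^{1/q}$, so that $6K\nu\le h\le7K\nu$.

Suppose that $P\le Q\le KP$, where $Q(x,y)=\sum_{j=1}^au_j(x)w_j(y)$ with $u_j,w_j\ge0$. For independent uniform $\delta,\delta'\in\{0,1\}^n$, define $\Psi(x,y)\in\mathbb R^a$ by
$$\Psi_j(x,y)=\sqrt{\mathbb E\,u_j(x+\delta)\,w_j(y+\delta')}.\tag{3}$$
Then $\|\Psi(x,y)\|_2^2=\mathbb E\,Q(x+\delta,y+\delta')$. The expectation in (3) is a function of $x$ times a function of $y$, so
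$$\langle\Psi(x,y),\Psi(x',y')\rangle=\langle\Psi(x,y'),\Psi(x',y)\rangle.\tag{4}$$

Let $z$ be a uniform group element. Let $v=2h(e_{i_1}+\dots+e_{i_t})$ with uniform indices $i_1,\dots,i_t$, and let $v'$ be a copy of $v$. All choices are independent. Note that $v=-v$. Put
$$F(t)=\mathbb E\|\Psi(z,z+v)\|_2^2,\qquad H(t)=\mathbb E\|\Psi(z+v',z+v+v')-\Psi(z,z+v)\|_2^2.$$

*Step 1: the size of $F$.* Adding $\delta$ moves a point by at most $\nu$, and $d(z+\delta,z+\delta')\le\nu$. Adding $2he_i$ changes one real coordinate by $h$ and one other by at most $h$. For $t\ge1$ we therefore always have
$$Q(z+\delta,z+v+\delta')\le K(\sqrt{2t}\,h+2\nu)\le2K\sqrt t\,h=:M_t.$$
Hence
$$F(t)\le M_t,\qquad F(1)-F(0)\ge h-2\nu-K\nu\ge h/2.\tag{5}$$

*Step 2: the size of $H$.* Let $\Psi^{i,b}$ be defined by (3), with the expectation conditioned on $\delta_i=\delta'_i=b$. Lemma 3, applied with $\omega_i=(\delta_i,\delta'_i)$, shows that at every pair $(z,z+v)$
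$$\sum_i\big(\|\Psi^{i,0}-\Psi\|_2^2+\|\Psi^{i,1}-\Psi\|_2^2\big)\le4M_t\log(a+1).$$
Moreover, $\Psi^{i,1}(x,y)=\Psi^{i,0}(x+e_i,y+e_i)$. For fixed $v$ and independent uniform $z$ and $i$, it follows that
$$\mathbb E\|\Psi(z+e_i,z+v+e_i)-\Psi(z,z+v)\|_2^2\le8M_t\log(a+1)/n.$$

The shift $v'$ consists of $2ht$ unit steps. The direction of each step is uniform and independent of $v$. Its starting point is uniform even when $v$ and all the indices are given. The triangle inequality in $L^2$ therefore gives
$$H(t)\le(2ht)^2\,8M_t\log(a+1)/n=64Kt^{5/2}h^3\log(a+1)/n.\tag{6}$$

*Step 3: the parallelogram inequality.* Consider the four vectors
$$D_1=\Psi(z,z+v+v'),\qquad D_2=\Psi(z+v',z+v),$$
$$D_3=\Psi(z+v,z+v'),\qquad D_4=\Psi(z+v+v',z).$$
Each has expected squared norm $F(2t)$. By (4), both $\langle D_1,D_4\rangle$ and $\langle D_2,D_3\rangle$ have the form $\langle\Psi(x,x),\Psi(y,y)\rangle$ with $x$ and $y$ uniform. Their expectations are thus at most $F(0)$. Again by (4),
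$$\mathbb E\langle D_1,D_2\rangle=\mathbb E\langle\Psi(z,z+v),\Psi(z+v',z+v+v')\rangle=F(t)-H(t)/2.$$
Exchanging $v$ and $v'$, replacing $z$ by $z+v+v'$, or doing both, gives the same value for the pairs $(D_1,D_3)$, $(D_4,D_3)$ and $(D_4,D_2)$. Expanding $\mathbb E\|D_1-D_2-D_3+D_4\|_2^2\ge0$ now yields
$$F(2t)-F(0)\ge2\big(F(t)-F(0)\big)-H(t).\tag{7}$$

*Step 4: iteration.* Let $T$ be a power of two with $64K^2\le T<128K^2$. Divide (7) by $2t$ and sum over $t=1,2,4,\dots,T/2$. With (5) and (6) we obtain
$$\frac h4\ge\frac{F(T)-F(0)}T\ge\frac h2-32KT^{3/2}h^3\,\frac{\log(a+1)}n.$$
Hence $\log(a+1)\ge n/(128KT^{3/2}h^2)\ge cK^{-6}n^{1-2/q}$. □

**Corollary 1.** *Let $1\le q\le\infty$. There is a fixed $K$ such that all $p\times p$ matrices of $\ell_q$ distances have $\text{sp-rank}_K$ bounded by a polynomial in $\log p$ if and only if $q\le2$. For fixed $q>2$, fixed $K$ and all large $p$, some such matrix has*
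$$\log\text{sp-rank}_K(P)\ge c_{q,K}\left(\frac{\log p}{\log\log p}\right)^{1-2/q},\qquad c_{q,K}>0.$$

**Proof.** For $q\le2$ use Theorem 1. For $q>2$, take the largest $n$ for which the set in Theorem 2 has at most $p$ points. Then $n$ is at least of order $\log p/\log\log p$. Adding further points cannot decrease $\text{sp-rank}_K$. □

For the maximum norm, the polynomial lower bound on these sets comes from nonnegativity.

**Corollary 2.** *Fix $K\ge1$ and $\varepsilon>0$. There are $c_K>0$ and, for infinitely many $p$, matrices $P$ of $\ell_\infty$ distances between $p$ points with*
$$\text{p-rank}_K(P)\ge p^{c_K},\qquad\text{rank}_{1+\varepsilon}(P)\le\exp\big(O(\sqrt{\log p}\,\log\log p)\big).$$

**Proof.** Take $q=\infty$ in Theorem 2. Then $h$ is constant and $\log p$ is proportional to $n$, which gives the first bound for large $n$.

For the second we use Chebyshev polynomials $T_r$, as in [14]. Put $N=2n$. For some $r=O(\sqrt N)$, a scalar multiple $\varphi$ of
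$$1-T_r\Big(\frac{N+1-2s}{N-1}\Big)\Big/\,T_r\Big(\frac{N+1}{N-1}\Big)$$
satisfies $\varphi(0)=0$ and $1\le\varphi(s)\le1+\varepsilon$ on $[1,N]$.

Let $G_\tau(x,y)$ be the number of coordinates in which $x$ and $y$ differ by at least $\tau$. This matrix has rank at most $N(h+1)$. Since $P(x,y)=\sum_{\tau=1}^h\mathbf 1[G_\tau(x,y)\ge1]$, the matrix $\sum_\tau\varphi(G_\tau(x,y))$ approximates $P$ with distortion $1+\varepsilon$. Its rank is at most $h(N(h+1)+1)^r$. □

## 5. General distance matrices

Let $d$ be any metric on a set $S_0$ of $p$ points, and let $k\ge1$ be an integer. We start from the hierarchy of Thorup and Zwick [18] and turn their search for a distance estimate into a sum of nonnegative terms.

Let $S_0\supseteq S_1\supseteq\dots\supseteq S_{k-1}\ne\emptyset$. For $i<k$, let $\pi_i(x)$ be a point of $S_i$ nearest to $x$, and let $\delta_i(x)=d(x,\pi_i(x))$. Put $\delta_k=\infty$ and
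$$\alpha_{-1}=\alpha_0=0,\qquad\alpha_i=\max(\alpha_{i-2},\delta_i/i)\quad(1\le i\le k).$$
For $0\le i<k$ we have $\delta_i\le i\alpha_i$ and $|\alpha_i(x)-\alpha_i(y)|\le d(x,y)$. Define
$$t_i(x,y)=\frac{\min\{\delta_{i+1}(y),\,d(y,\pi_i(x))\}}{i+1},\qquad b_i(x,y)=\max\{\alpha_i(x),\alpha_{i-1}(y)\},$$
and $M_i=\max(t_i-b_i,0)$. Given a pair $(x,y)$, write $(x_i,y_i)=(x,y)$ for even $i$ and $(x_i,y_i)=(y,x)$ for odd $i$.

**Lemma 4.** *If $M_i(x,y)>0$, then $\alpha_i(x)<t_i(x,y)\le d(x,y)$. For all $x,y$,*
$$\frac{d(x,y)}{2k-1}\le\sum_{i=0}^{k-1}M_i(x_i,y_i)\le d(x,y).$$

**Proof.** If $M_i(x,y)>0$, then $\alpha_i(x)<t_i(x,y)$, and therefore
$$(i+1)t_i(x,y)\le d(x,y)+\delta_i(x)\le d(x,y)+i\,t_i(x,y).$$
This proves the first statement.

Put $\beta_i=b_i(x_i,y_i)$ for $i<k$ and $\beta_k=\infty$. Then $\beta_0=0$ and $\beta_{i+1}=\max\{\beta_i,\delta_{i+1}(y_i)/(i+1)\}$. So the intervals $[\beta_i,\beta_{i+1})$ partition $[0,\infty)$. The term $M_i(x_i,y_i)$ is the length of the possibly empty subinterval $I_i=[\beta_i,t_i(x_i,y_i))$.

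Let $r\in[\beta_i,\beta_{i+1})$. Then $\delta_i(x_i)\le ir$ and $\delta_{i+1}(y_i)>(i+1)r$. Thus $r\in I_i$ exactly when $d(y_i,\pi_i(x_i))>(i+1)r$. By the triangle inequality, this condition implies $d(x,y)>r$, and it follows from $d(x,y)>(2i+1)r$. Hence the union of the $I_i$ contains $[0,d(x,y)/(2k-1))$ and lies in $[0,d(x,y))$. □

The matrices $M_i$ need not have small p-rank. We compress them by merging rows at random.

**Theorem 3.** *Let $P$ be the distance matrix of any metric on $p$ points. For every integer $k\ge1$ and $0<\varepsilon\le1$,*
$$\text{sp-rank}_{(2k-1)(1+\varepsilon)}(P)\le Ck^{10}\varepsilon^{-5}p^{1/k}\log p.$$

**Proof.** Put $\eta=\varepsilon/(8k^2)$, $m_1=\lceil4p^{1/k}/\eta\rceil$ and $m_2=\lceil6/\eta^3\rceil$.

*Step 1: the hierarchy.* Keep one fixed point in all of $S_0,\dots,S_{k-1}$. For $i\le k-2$, pass each other point of $S_i$ to $S_{i+1}$ independently with probability $p^{-1/k}$. Let
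$$B_i(y)=\{z\in S_i: d(y,z)<\delta_{i+1}(y)\}.$$
For $i\le k-2$, order $S_i$ by distance from $y$. All points of $B_i(y)$ precede the first point that is passed on, so $\mathbb E|B_i(y)|\le p^{1/k}$. The set $B_{k-1}(y)=S_{k-1}$ has expected size at most $1+p^{1/k}$. In all cases $\mathbb E|B_i(y)|\le2p^{1/k}$.

*Step 2: merging rows.* Let $\lambda_i(x)=\lceil\log_{1+\eta}\alpha_i(x)\rceil$, with value $-\infty$ if $\alpha_i(x)=0$. Give each point $z$ a uniform random label $f(z)\in\{1,\dots,m_1\}$. Give each $\lambda\in\mathbb Z\cup\{-\infty\}$ a uniform random label $g(\lambda)\in\{1,\dots,m_2\}$. These labels are independent of each other and of the hierarchy. The *$i$-colour* of $x$ is $(f(\pi_i(x)),g(\lambda_i(x)))$. Define
$$N_i(x,y)=\min\{M_i(x',y)+\eta\,d(x',y):\ x'\text{ has the same } i\text{-colour as } x\}.$$
The matrix $N_i$ is nonnegative and has at most $m_1m_2$ distinct rows, so its p-rank is at most $m_1m_2$. Also $N_i\le M_i+\eta P$. We claim that, for each fixed pair $(x,y)$,
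$$\Pr\big[N_i(x,y)<M_i(x,y)-\eta\,d(x,y)\big]\le\eta.\tag{8}$$

Write $\Delta=d(x,y)$. We may assume $\Delta>0$. Let $\Lambda$ be the set of values $\lceil\log_{1+\eta}\alpha\rceil$ for $\eta\Delta\le\alpha\le3\Delta/\eta$. Since $\eta\le1/8$,
$$|\Lambda|\le2+\frac{\log(3/\eta^2)}{\log(1+\eta)}\le\frac3{\eta^2}.$$
Except with probability $2p^{1/k}/m_1+|\Lambda|/m_2\le\eta$, both of the following hold:

- no point of $B_i(y)\setminus\{\pi_i(x)\}$ has the same label as $\pi_i(x)$;
- no element of $\Lambda\setminus\{\lambda_i(x)\}$ has the same label as $\lambda_i(x)$.

Suppose that they hold. If $M_i(x,y)=0$, the event in (8) does not occur. Otherwise Lemma 4 gives $\alpha_i(x)\le\Delta$ and $M_i(x,y)\le\Delta$.

Let $x'$ have the colour of $x$. Then $\pi_i(x')=\pi_i(x)$ or $\pi_i(x')\notin B_i(y)$. Either way, $t_i(x',y)\ge t_i(x,y)$. There are three cases.

1. If $\alpha_i(x')<\eta\Delta$, then $b_i(x',y)\le b_i(x,y)+\eta\Delta$. Hence $M_i(x',y)\ge M_i(x,y)-\eta\Delta$.
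2. If $\eta\Delta\le\alpha_i(x')\le3\Delta/\eta$, then $\lambda_i(x')=\lambda_i(x)$. So $\alpha_i(x')\le(1+\eta)\alpha_i(x)\le\alpha_i(x)+\eta\Delta$, and the same conclusion follows.
3. If $\alpha_i(x')>3\Delta/\eta$, then $d(x',y)\ge\alpha_i(x')-\alpha_i(x)-\Delta\ge\Delta/\eta$. Hence $\eta\,d(x',y)\ge M_i(x,y)$.

This proves (8).

*Step 3: averaging.* Put $N(x,y)=\sum_iN_i(x_i,y_i)$. This matrix has p-rank at most $km_1m_2$, and $0\le N\le(1+k\eta)P$. By Lemma 4 and (8), each pair satisfies
$$N(x,y)\ge\Big(\frac1{2k-1}-k\eta\Big)P(x,y)\tag{9}$$
except with probability $k\eta$.

Let $\overline N$ be the mean of $R=\lceil3\log(2p^2)/(k\eta)\rceil$ independent copies of $N$, each with a new hierarchy and new labels. By Chernoff's bound, (9) fails for a given pair in more than $2k\eta R$ copies with probability at most $\exp(-k\eta R/3)\le1/(2p^2)$. Since $(1-2k\eta)(1-(2k-1)k\eta)\ge1-3k^2\eta$, with probability at least $1/2$ we have
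$$\frac{1-3k^2\eta}{2k-1}\,P\le\overline N\le(1+k\eta)P.$$
The distortion is at most $(2k-1)(1+\varepsilon/8)/(1-3\varepsilon/8)\le(2k-1)(1+\varepsilon)$. The p-rank is at most $Rkm_1m_2=O(\eta^{-5}p^{1/k}\log p)$. Lemma 1 completes the proof. □

The exponent $1/k$ cannot be improved at any fixed distortion below $2k+1$, even if negative factors are allowed. The proof splits the parity check columns of a BCH code into two classes, an idea taken from Alon [1]. It then applies a spectral bound on rank of the kind used in [11]. For a different problem, on fault tolerant spanners, the girth conjecture is avoided by algebraic means in [4].

We use Weil's bound [12, Theorem 5.38]: if $m$ is a power of two and $g\in\mathbb F_m[t]$ has odd degree $n$, then
$$\Big|\sum_{t\in\mathbb F_m}(-1)^{\operatorname{Tr}g(t)}\Big|\le(n-1)\sqrt m,\tag{10}$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

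**Theorem 4.** *For all integers $k\ge1$ and $p\ge 2$ there is a metric on $p$ points whose distance matrix satisfies, for $0<\varepsilon\le1$ and $K=(2k+1)/(1+\varepsilon)$,*
$$\text{rank}_K(P)\ge c\,\varepsilon^2k^{-4}p^{1/k}.$$

**Proof.** If $p<3\cdot2^k$, then $p^{1/k}<6$ and the bound is trivial. Otherwise let $m$ be the largest power of two with $3m^k\le p$, so that $m\ge p^{1/k}/6$. Put $\Gamma=\mathbb F_m^k$ and $N=m^k$. For $t\in\mathbb F_m$ define
$$\gamma(t)=(t,t^3,\dots,t^{2k-1}),\qquad\chi(t)=(-1)^{\operatorname{Tr}(t^{2k+1})}.$$

Take vertices $u_\xi,u'_\xi,w_\xi$ for $\xi\in\Gamma$, together with $p-3N$ isolated vertices. For each $\xi$ and $t$, join $w_{\xi+\gamma(t)}$ to $u_\xi$ if $\chi(t)=1$, and to $u'_\xi$ if $\chi(t)=-1$. Label this edge $t$. Let $d$ be the minimum of the graph distance and $2k+2$. This is a metric.

Consider a walk from $u_\xi$ to $u'_\xi$. Its length is even, and the vectors $\gamma(t)$ of its labels sum to zero. The edges with $\chi(t)=-1$ are exactly those that enter or leave the set of primed vertices, so the walk uses an odd number of them. Hence the set $T$ of labels used an odd number of times is nonempty. It has even size, so it contains a nonzero element.

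We have $\sum_{t\in T}t^j=0$ for odd $j\le2k-1$. By repeated squaring, this holds for all $1\le j\le2k$. The Vandermonde determinant then forces $|T\setminus\{0\}|>2k$, so the walk has length at least $2k+2$. Consequently,
$$d(u_\xi,w_{\xi+\gamma(t)})=1\ \text{ if }\chi(t)=1,\qquad d(u_\xi,w_{\xi+\gamma(t)})\ge2k+1\ \text{ if }\chi(t)=-1.\tag{11}$$

Define the $N\times N$ matrix $B$ by $B(\xi,\xi+\gamma(t))=\chi(t)$, with all other elements zero. It is symmetric and has $Nm$ nonzero elements. The characters of $\Gamma$ form a basis of eigenvectors, with eigenvalues
$$\sum_t(-1)^{\operatorname{Tr}(t^{2k+1}+\zeta_1t+\dots+\zeta_kt^{2k-1})},\qquad\zeta\in\Gamma.$$
By (10), the spectral norm of $B$ is at most $2k\sqrt m$.

Let $P\le Q\le KP$ with $\operatorname{rank}Q=r$, and put $X(\xi,\zeta)=(K+2k+1)/2-Q(u_\xi,w_\zeta)$. The matrix $X$ has rank at most $r+1$, and its elements have absolute value at most $K(2k+2)$. The sum of its singular values is therefore at most $\sqrt{r+1}\,NK(2k+2)$.

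By (11), $B(\xi,\zeta)X(\xi,\zeta)\ge(2k+1-K)/2=\varepsilon K/2$ wherever $B$ is nonzero. Hence
$$\frac{\varepsilon K}2Nm\le\sum_{\xi,\zeta}B(\xi,\zeta)X(\xi,\zeta)\le2k\sqrt m\,\sqrt{r+1}\,NK(2k+2).$$
Thus $r+1\ge\varepsilon^2m/(64k^2(k+1)^2)$. Since $r\ge1$, the theorem follows. □

Theorems 3 and 4, together with Lemma 1, give the following.

**Corollary 3.** *Let $k\ge1$ be an integer and fix $K$ with $2k-1<K<2k+1$. The maxima of $\text{rank}_K$, $\text{p-rank}_K$ and $\text{sp-rank}_K$ over all metrics on $p$ points lie between $c_Kp^{1/k}$ and $C_Kp^{1/k}\log p$, where $c_K,C_K>0$ depend only on $K$.*

## 6. Application to clustering

In [19], a clustering is a matrix $V\in\{0,1\}^{p\times a}$ with $Ve=e$, and the integrality constraint is relaxed for computational reasons. Our results show that the relaxation also changes which distance matrices can be represented.

Suppose that the points are distinct and that $Q=VAV^\top$ has finite distortion. If rows $x\ne y$ of $V$ had the same support, then $Q(x,x)=0$ would force $Q(x,y)=0$. So all row supports are distinct. A hard clustering therefore needs $a\ge p$, and any nonnegative $V$ needs $a\ge\log_2p$. By Theorem 1 and Lemma 1, Euclidean data admit a soft clustering with $Ve=e$, $A=A^\top$, distortion $1+\varepsilon$ and $a=O(\varepsilon^{-5}\log^3p)$. The clusters in this construction need not have small diameter.

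Such a factorization preserves mean distances between all groups of points at once. If $P\le VAV^\top\le KP$, then for all $u,w\ge0$,
$$u^\top Pw\le(V^\top u)^\top A\,(V^\top w)\le K\,u^\top Pw.$$
Take for $u$ and $w$ the uniform probability vectors of two groups. Their mean distance is then determined, within a factor $K$, by $A$ and the mean rows of $V$ over the two groups.

The objective in [19] is the Kullback–Leibler divergence
$$D(P\|Q)=\sum_{x,y}\Big(P(x,y)\log\frac{P(x,y)}{Q(x,y)}-P(x,y)+Q(x,y)\Big).$$
For $P(x,y)>0$, the corresponding term equals $P(x,y)(\rho-1-\log\rho)$ with $\rho=Q(x,y)/P(x,y)$. The factorization of Theorem 1 therefore satisfies $D(P\|VAV^\top)\le\frac12\varepsilon^2e^\top Pe$, and the same relative bound holds on every submatrix.

Conversely, if every term is at most a fixed multiple of $P(x,y)$, then $Q$ has bounded distortion, and the lower bounds of Sections 4 and 5 apply. They are not lower bounds for the summed divergence alone.

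## 7. Conclusion

We studied structured nonnegative factorizations that reproduce every distance within a given factor. Among $\ell_q$ distances, an inner dimension polynomial in $\log p$ is available for all data at fixed distortion exactly when $q\le2$. For arbitrary metrics, we determined the worst-case inner dimension up to a logarithmic factor at every fixed distortion that is not an odd integer.

The distortions $3,5,7,\dots$ remain open, as do the best power of $\log p$ for Euclidean data and a matching upper bound for $2<q<\infty$. We have also not shown that the multiplicative updates of [19] find factorizations of this quality.
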